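\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Pow}{\mathrm{Power}}

\title{The Largest Possible Gain from Adaptive Sampling in Independence Testing: A Factor of $\frac12\log^2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sampling can make it easier to detect that a variable $X$ affects an outcome $Y$, and the adaptive randomization test (ART) of Ham and Qiu keeps the resulting inference exact. We determine how large this gain can ever be. In the normal-means model with an arbitrary set of arms, take any adaptive design with $n$ samples and any level-$\alpha$ test. We show that its entire power function is matched, up to a uniform $o(1)$, by a conditional randomization test with $(\frac12+o(1))\,n\log^2n$ samples. After a pilot on one reference arm, these samples are drawn \textit{iid} from a randomly chosen weight vector. Nothing is assumed about the alternative. The constant $\frac12$ is sharp: we construct a problem on which every non-adaptive design needs that many samples to match an ART. More precisely, if the adaptive procedure has type-2 error $(1-\alpha)r$, then a budget of $c\,n\log^2n$ achieves type-2 error $(1-\alpha)r^{2c}+o(1)$ without adapting, and the exponent $2c$ cannot be improved for any $c>0$. The order $n\log^2n$ also suffices for binary responses and for conditional tests given arbitrarily many other factors $Z$, as in conjoint analysis.
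\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
An experimenter who asks whether $X$ affects $Y$, with other factors $Z$ held fixed, can either settle the design in advance or let it react to the responses. \citet{HQ} showed that the second choice does not forfeit exact, model-free inference. Their adaptive randomization test (ART) extends the conditional randomization test (CRT) of \citet{CRT} to sequentially sampled data. Their numerical work also showed simple adaptive rules beating uniform \textit{iid} sampling, and sometimes even \textit{iid} sampling with oracle weights. They left general guarantees on power as an open direction.

Behind these comparisons is a basic question: how much can adapting be worth? For estimation and optimization the gain can be very large. Bisection locates a threshold exponentially faster than a fixed grid, and \citet{MXJ} exhibit a polynomial gain in best-arm identification for linear bandits. One might expect a sufficiently structured family of alternatives to produce similar gains in testing. We show that it cannot, and we find the exact limit.

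\subsection{Our Contributions and Overview}
We measure a level-$\alpha$ test by its \textit{miss ratio} $r=(1-\text{power})/(1-\alpha)$, which is $1$ for a test that rejects at random with probability $\alpha$ and $0$ for a perfect test.

In Section~\ref{sec:method} we convert any adaptive procedure with $n$ samples into a CRT with $(c+o(1))n\log^2n$ samples. At every alternative in the normal-means model, the miss ratio $r$ of the former becomes at most $r^{2c}+o(1)$ (Theorem~\ref{thm:main}). The choice $c=\frac12$ therefore recovers the whole power function. The adaptive procedure may use the model and any prior knowledge of the alternative, whereas the CRT is exactly valid for every response distribution. The number of arms does not enter the bound.

In Section~\ref{sec:sharp} we show that the map $r\mapsto r^{2c}$ is the best possible, for every $c$, every level and every power (Theorem~\ref{thm:sharp}). The adaptive procedure that attains the limit is itself an ART. Hence the worst-case price of not adapting is a factor $(\frac12+o(1))\log^2n$ in sample size (Corollary~\ref{cor:gap}). Section~\ref{sec:conjoint} proves an upper bound of the same order for arbitrary $Z$ and a class of responses that includes binary ones. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs.

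\subsection{Related Works and Setting}
Randomization tests for adaptive designs were studied by \citet{SS}, \citet{BS}, \citet{HQ} and \citet{NJ}, mainly with a view to validity. \citet{Adu} derives optimal tests after a given sequential experiment. \citet{Demo} and \citet{SWJ} design sampling rules that accumulate evidence against a global null.

The comparisons of adaptive and non-adaptive testing that we know of concern particular alternatives. For two simple hypotheses, adapting does not improve the error exponents \citep{Hay}; see \citet{NaJa} for finitely many hypotheses. For detecting a vector from linear measurements, replicating a few random measurements is nearly optimal \citep{AC}. For sparse means and for finding a rare arm, adapting removes logarithmic factors \citep{HCN,Cas,MTN,JHR}. To our knowledge, neither a bound covering every family of alternatives nor a separation of order $\log^2n$ was known.

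Several ingredients are borrowed. Running an adaptive rule on responses that its own choices did not produce is the resampling step of \citet{HQ}. We use it to design the experiment, and its noiseless version is folklore in property testing. Spreading replicates over many scales is Levin's work-investment strategy \citep{Lev,Gol}, and the value of randomly chosen unbalanced designs goes back to \citet{Kie}. The quantity $m_t$ below is a discrete form of the drift of \citet{Fol}. In the lower bound, the truncated second moment follows \citet{Ing}. Answers that point to the next query are a standard source of adaptivity gaps in query complexity \citep[e.g.,][]{CG}.

\subsection{The CRT and the ART}\label{sec:RT}
Both tests compare a statistic $T$ with a copy $\tilde T$ computed after resampling the assignments, with $\mathbf Z$ and $\mathbf Y$ held fixed. The CRT redraws each assignment from its conditional law given $Z_i$. The ART reruns the sampling rule on the observed responses. We use the limit of infinitely many resamples and break ties at random. That is, we reject when
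\[
\Pp(\tilde T>T\mid\text{data})+U\,\Pp(\tilde T=T\mid\text{data})\le\alpha,\qquad U\sim\mathrm{Unif}(0,1).
\]
If $T$ and $\tilde T$ have the same conditional law given $(\mathbf Z,\mathbf Y)$, this test rejects with probability exactly $\alpha$.

Suppose that $T\in\{0,1\}$, and let $\tilde p=\Pp(\tilde T=1\mid\text{data})$. The test rejects with probability at least $1-\tilde p/\alpha$ when $T=1$, and at least $\alpha-\tilde p$ when $T=0$. Therefore
\begin{equation}\label{eq:binary}
1-\text{power}\le(1-\alpha)\Pp(T=0)+\E\tilde p/\alpha .
\end{equation}

\section{Methodology}\label{sec:method}
\subsection{Adaptive and Static Sampling Procedures}
Let $X$ and $Z$ take values in standard Borel spaces $\X$ and $\Z$, which may depend on $n$. All maps are assumed measurable. We call a pair $a=(x,z)$ an \textit{arm}, and we fix an arbitrary reference level $x_0\in\X$. Pulling arm $(x,z)$ returns a response with law $f(x,z)$, independently of the past. An unconditional test corresponds to $|\Z|=1$.

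\begin{definition}[Adaptive procedure]
An adaptive procedure $A$ with $n$ samples chooses each arm $a_t=(X_t,Z_t)$, $t\le n$, as a function of a random seed and all earlier data. It then accepts or rejects as a function of the seed and all the data.
\end{definition}

In particular, $Z_t$ may depend on earlier values of $X$, which \citet[Assumption 1]{HQ} exclude. The final test need not be a randomization test.

\begin{definition}[Static procedure]
A static procedure first collects a \textit{pilot} in which every unit has $X=x_0$. It then chooses all remaining arms at once, as a function of the pilot and a random seed, and ends with an arbitrary test.
\end{definition}

A static design thus never reacts to the response of a unit with $X\ne x_0$. Section~\ref{sec:pilot} explains why the pilot is allowed and when it can be dropped.

\subsection{Hypothesis Test}
The null hypothesis is
\[
H_0:\ f(x,z)=f(x_0,z)\quad\text{for all }x\in\X,\ z\in\Z .
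\]
Until Section~\ref{sec:conjoint} we evaluate power in the normal-means model $f(x,z)=\mathcal N(\mu(x,z),1)$, where $\mu$ is any real function. A procedure has \textit{level $\alpha$} if it rejects with probability at most $\alpha$ at every $\mu$ satisfying $H_0$. Its miss ratio is
\[
r_A(\mu)=\frac{1-\Pow_A(\mu)}{1-\alpha}.
\]

\subsection{The Placebo-Run CRT}
Our construction finds out which arms $A$ requests when $X$ has no effect, and then samples a random selection of those arms with very unequal weights. Let $\Z$ be finite, fix $c>0$, and set
\begin{gather*}
L=\log n,\qquad\delta=L^{-1/20},\qquad J=\lceil nL^{1/4}\rceil,\qquad t_0=\lceil nL\rceil,\\
u_j=\sqrt{2\log j+2\sqrt L},\qquad
t_j=\Big\lceil(1+5\delta)^2u_j^2\,\frac{cn}{j-1+\delta}+L^{3/2}\Big\rceil\qquad(1\le j\le J).
\end{gather*}

\begin{algorithm}[Placebo-run CRT for a level-$\alpha$ adaptive procedure $A$]\label{alg:main}\leavevmode
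\begin{enumerate}
\item \textit{Pilot.} For each $z$, pull $(x_0,z)$ a total of $t_0$ times, and let $\hat g(z)$ be the sample mean.
\item \textit{Placebo runs.} Let $P_0$ be the law of a simulated run of $A$ with responses $\hat g(Z_t)+\xi_t$, where the $\xi_t$ are \textit{iid} $\mathcal N(0,1)$. Let $Q$ be $P_0$ conditioned on $A$ accepting, and put
\[
m_t=\E_Q[\xi_t\mid\text{seed},\xi_1,\dots,\xi_{t-1}].
\]
Let $\nu$ be the law of $(a_t,m_t)$ when the run has law $Q$ and $t$ is uniform on $\{1,\dots,n\}$. This step uses no experimental units.
\item \textit{Cells.} Draw $(x_j,z_j,m_j)$, $j\le J$, independently from $\nu$. Cell $j$ has arm $(x_j,z_j)$ and weight $t_j$. For each $z$, add a control cell $0_z$ with arm $(x_0,z)$ and weight $t_0$. Let $N$ be the total weight, and let $N_z$ be the total weight of the cells with $Z=z$.
\item \textit{Sampling.} Draw cells $C_1,\dots,C_N$ \textit{iid} with probabilities proportional to the weights. Pull the arm of $C_i$ to obtain $(Z_i,Y_i)$.
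\item \textit{Statistic.} Let $R_i$ be $Y_i-\hat g(Z_i)$ clipped to $[-1/\delta,1/\delta]$, and put
\begin{gather*}
\hat\theta_j=\frac1{t_j}\sum_{i:C_i=j}R_i-\frac1{t_0}\sum_{i:C_i=0_{z_j}}R_i,\qquad
\hat\ell=\frac nJ\sum_{j=1}^Jm_j\hat\theta_j,\\
v=\max\Big\{1,\ \max_z\frac1{N_z}\sum_{i:Z_i=z}R_i^2\Big\}.
\end{gather*}
Set $T=1$ if $|\hat\theta_j|>(1+\delta)u_j\sqrt{v/t_j}$ for some $j$, or if $|\hat\ell|>\delta\sqrt v/2$. Otherwise set $T=0$.
\item \textit{Test.} Apply the CRT to $T$, resampling each $C_i$ given $Z_i$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Matching any adaptive procedure]\label{thm:main}
Fix $\alpha\in(0,1)$ and $c>0$. There is a sequence $\varepsilon_n\to0$, depending only on $\alpha$ and $c$, with the following property. Let $\X$ be arbitrary, let $|\Z|\le\sqrt{\log n}$, and let $A$ be any level-$\alpha$ adaptive procedure with $n$ samples. Then the static procedure $S$ of Algorithm~\ref{alg:main}
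\begin{enumerate}
\item[(i)] uses at most $(c+\varepsilon_n)\,n\log^2n$ samples, including the pilot;
\item[(ii)] rejects with probability exactly $\alpha$ under $H_0$, whatever the response distribution;
\item[(iii)] satisfies $r_S(\mu)\le r_A(\mu)^{2c}+\varepsilon_n$ for every $\mu$.
\end{enumerate}
In particular, for $c=\frac12$ we have $\Pow_S(\mu)\ge\Pow_A(\mu)-\varepsilon_n$ for every $\mu$.
\end{theorem}

The proof is in Appendix~\ref{app:A}. To see the idea, write $\theta=\mu-\hat g$ and suppose that $\theta$ is bounded. Jensen's inequality, applied to the likelihood ratio under $Q$, gives
\[
r_A(\mu)\ge e^{\ell-K},\qquad \ell=n\,\E_\nu[m\theta],\qquad K=\frac n2\,\E_\nu[\theta^2].
\]
So the power of $A$ has only two possible sources. The term $\ell$ is linear in $\theta$, and $\hat\ell$ estimates it at negligible cost. The term $K$ is quadratic. The weights $t_j$ are chosen so that, with probability about $1-e^{-2cK}$ or more, some cell has an effect large enough to be seen on its own.

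\subsection{Discussion of the Pilot}\label{sec:pilot}
\begin{remark}
The pilot is unnecessary when $\mu(x_0,\cdot)$ is known, since that function can replace $\hat g$. Also, if the behavior of $A$ is unchanged when a function of $Z$ is added to the responses, then $\nu$ does not depend on $\hat g$. In both cases the whole design can be drawn before any data are seen.
\end{remark}

\begin{remark}
The proof uses the level of $A$ only at the mean function $\hat g$. It therefore covers signal detection, where the null is $\mu\equiv0$. Adjoin an artificial level $x_0$ with mean zero, simulate its responses, and take $\hat g=0$. This yields a fully non-adaptive test satisfying (i) and (iii), with level $\alpha$ at $\mu\equiv0$, for any family of measurements with standard Gaussian noise.
\end{remark}

\begin{remark}
Without a pilot there is no general bound, because the baseline can reveal where the effect is. Take $\X=\{0,\dots,p\}$ and the alternatives $\mu_k(x)=kM+M\one\{x=k\}$, $1\le k\le p$, with $M$ large. One pull of arm $0$ identifies $k$, and one pull of arm $k$ detects the effect. A design of $N$ samples drawn in advance visits some arm $k$ with probability at most $N/p$. Its power at that $\mu_k$ is then at most $\alpha+N/p$.
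\end{remark}

\section{Sharpness in the Normal Means Model}\label{sec:sharp}
We now construct a problem, with no $Z$, on which Theorem~\ref{thm:main} cannot be improved. Section~\ref{sec:tree} defines the arms, an ART and a prior on alternatives. Section~\ref{sec:results} states the results, and Section~\ref{sec:why} interprets them.

\subsection{A Tree of Arms}\label{sec:tree}
Fix $\lambda>0$, and let $\eta=L^{-1/5}$ and $I=\lceil16L/\eta\rceil$. Given real \textit{scores} $S_1,S_2,\dots$, define
\begin{equation}\label{eq:walk}
\Lambda_i=\sum_{k\le i}\Big(\sqrt\eta\,S_k-\frac\eta2\Big),\qquad\tau=\min\{i:\Lambda_i\le-\lambda-\eta\}.
\end{equation}
This is Wald's one-sided sequential probability ratio test. For \textit{iid} standard normal scores, put
\[
p_i=\Pp(\tau\ge i),\qquad n_i=\Big\lceil(1-\eta)\,n\,\frac{p_i}{\E\tau}+\frac n{L^2}\Big\rceil .
\]
Since $I/L^2=o(\eta)$, we have $\sum_{i\le I}n_i\le(1-\eta/2)n$ for large $n$.

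Let $\Gamma=\{k/n:k\in\mathbb Z,\ |k|\le n^2\}$. Consider a tree whose root has depth $1$. A node $h$ of depth $i\le I$ owns $n_i$ arms $(h,1),\dots,(h,n_i)$, and it has one child for each vector $\gamma\in\Gamma^{n_i}$. A node of depth $I+1$ is a leaf and owns one arm. The set $\X_n$ consists of all these arms together with $x_0$.

\begin{definition}[The procedure $A_n$]
Start at the root. At each non-leaf node, pull each of its arms once, round the responses to the nearest points of $\Gamma$, and move to the corresponding child. On reaching a leaf, assign each remaining unit by a fair coin to the leaf's arm or to $x_0$. Among these last units, let $T$ be the sum of the responses on the leaf's arm minus the sum on $x_0$. Apply the ART to $T$.
\end{definition}

\begin{definition}[The prior $\pi$]\label{def:prior}\leavevmode
\begin{enumerate}
\item Draw $s$ with density $2s/(1-2\eta)$ on $[\eta,1-\eta]$, and let $q=n^{-s}$.
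\item Independently for each arm $(h,k)$ of a non-leaf node, \textit{mark} it with probability $q$ and give it a uniform sign $\sigma_{h,k}$. Let $B_h$ be the set of marked indices at $h$.
\item For the edge from $h$ to its child $\gamma$, let
\[
V=\frac{\sum_{k\in B_h}\sigma_{h,k}\gamma_k}{(\sum_{k\in B_h}\gamma_k^2)^{1/2}},
\]
with $0/0=0$, and let $F$ be the distribution function of $V$ given $B_h$. The score of the edge is $\Phi^{-1}\big((1-U)F(V-)+UF(V)\big)$, where $U$ is an independent uniform variable and $\Phi$ is the standard normal distribution function.
\item A node is \textit{alive} if the walk \eqref{eq:walk}, built from the scores on the path to it, has stayed above $-\lambda-\eta$.
\item Set $\mu(h,k)=\sigma_{h,k}\sqrt{\eta/(qn_i)}$ for each marked arm of an alive node $h$ of depth $i\le I$. Set $\mu=1$ on alive leaves, and $\mu=0$ on all other arms, including $x_0$.
\end{enumerate}
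\end{definition}

The transformation in step 3 makes each score exactly $\mathcal N(0,1)$, whatever the marks. Hence each fixed node of depth $i$ is alive with probability $p_i$.

\subsection{Asymptotic Results}\label{sec:results}
\begin{theorem}[Optimality of the exponent]\label{thm:sharp}
Fix $\alpha\in(0,1)$ and $\lambda>0$. For large $n$ there are sets of alternatives $\Theta_n\subset[-1,1]^{\X_n}$ such that:
\begin{enumerate}
\item[(i)] the ART $A_n$, which uses $n$ samples, has $\sup_{\mu\in\Theta_n}r_{A_n}(\mu)\le e^{-\lambda}+o(1)$;
\item[(ii)] for each $c>0$, uniformly over level-$\alpha$ static procedures $S$ with at most $c\,n\log^2n$ samples,
\[
\sup_{\mu\in\Theta_n}r_S(\mu)\ge e^{-2c\lambda}-o(1).
\]
\end{enumerate}
Part (ii) holds even if $S$ is required to have level $\alpha$ only at $\mu\equiv0$.
\end{theorem}

The proof is in Appendix~\ref{app:B}. For large $\lambda$ the ART has power close to one, while every static procedure with $o(n\log^2n)$ samples has worst-case power at most $\alpha+o(1)$.

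To restate the two theorems in terms of sample size, fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A \textit{problem} consists of $\X$, a set $\Z$ with $|\Z|\le\sqrt{\log n}$, and any set $\Theta$ of mean functions. A procedure \textit{solves} it if it has level $\alpha$ and power at least $1-\beta$ throughout $\Theta$.

\begin{corollary}[The largest gain from adapting]\label{cor:gap}
Let $N^\star(n)$ be the least $N$ such that every problem solved by an adaptive procedure with $n$ samples is solved by a static procedure with at most $N$ samples. Then
\[
N^\star(n)=\Big(\frac12+o(1)\Big)\,n\log^2n .
\]
\end{corollary}
\begin{proof}
Let $r=\beta/(1-\alpha)\in(0,1)$. If $c>\frac12$, then $r^{2c}+\varepsilon_n\le r$ for large $n$, so Theorem~\ref{thm:main} gives the upper bound. If $c<\frac12$, choose $\lambda$ with $e^{-\lambda}<r<e^{-2c\lambda}$ and apply Theorem~\ref{thm:sharp}.
\end{proof}

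\subsection{Understanding the Two Logarithms}\label{sec:why}
For $c=\frac12$, the cost of Algorithm~\ref{alg:main} is to first order
\[
\sum_{j\le J}\frac n{2j}\cdot2\log j\ \sim\ \frac12\,n\log^2n .
\]
The factor $1/j$ guards against not knowing whether the effect is weak and widespread or strong and rare. The factor $2\log j$ is the extra replication needed to tell a real effect from the largest of $j$ chance fluctuations. This second cost corresponds to the ``fake'' signals that \citet{HQ} proposed as the main reason why adapting helps.

On the tree, a static design must pay both costs. The procedure $A_n$ pays neither, because it never has to find the marked arms. Each response carries very little information, but together the responses steer it toward alive nodes, which a design chosen in advance rarely visits.

\section{Extension to Conjoint Studies}\label{sec:conjoint}
In conjoint analysis the response is binary and $Z$ has too many values for the pilot of Algorithm~\ref{alg:main}. The placebo runs can then be carried out on real units. Let $\X$ and $\Z$ be arbitrary and let $Y$ be real. For independent $Y\sim f(x,z)$ and $Y'\sim f(x_0,z)$, put
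\[
\Delta(x,z)=\Pp(Y>Y')-\Pp(Y<Y'),\qquad H^2(x,z)=1-\int\sqrt{df(x,z)\,df(x_0,z)} .
\]

\begin{assumption}[Effects appear in paired comparisons]\label{ass:pair}
$H^2(x,z)\le\kappa\,\Delta(x,z)^2$ for all $x$ and $z$.
\end{assumption}

For binary responses whose success probabilities at $x_0$ lie in $[b,1-b]$, this holds with $\kappa=1/(2b(1-b))$, because $H^2\le\chi^2/2$. For normal means differing by $\theta$ it holds with $\kappa=1$, because $\Delta^2=\operatorname{erf}(\theta/2)^2\ge1-e^{-\theta^2/4}$ and $H^2=1-e^{-\theta^2/8}$.

Given $\alpha,\beta,\gamma\in(0,1)$ and $\kappa\ge1$, set
\[
k=\Big\lceil\frac2\gamma\log\frac3\beta\Big\rceil,\qquad
J=\Big\lceil\frac{32\kappa kn}{\gamma^2}\Big(1+\log\frac3\beta\Big)\Big\rceil,\qquad
l_j=\log\frac{4j^2}{\min(\alpha,\beta/3)},\qquad
t_j=\Big\lceil\frac{8Jl_j}j\Big\rceil .
\]

\begin{algorithm}[Paired placebo-run test]\label{alg:pair}\leavevmode
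\begin{enumerate}
\item Run $A$ independently $k$ times. Whenever it requests $(x,z)$, record the request, pull $(x_0,z)$ instead, and pass that response to $A$.
\item Draw arms $(x_j,z_j)$, $j\le J$, independently and uniformly from the $kn$ requests.
\item For each $j$, take $t_j$ pairs of units with $Z=z_j$. In each pair, a fair coin decides which unit receives $x_j$ and which receives $x_0$. Let $D_j$ be the sum over these pairs of the sign of the $x_j$ response minus the $x_0$ response.
\item Let $T=1$ if $|D_j|\ge\sqrt{2t_jl_j}$ for some $j$, and $T=0$ otherwise. Apply the randomization test that resamples the coins.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Arbitrary $Z$]\label{thm:general}
Let $A$ be any adaptive procedure with $n\ge2$ samples. Algorithm~\ref{alg:pair} is static and has exact level $\alpha$ under $H_0$. It uses at most $C\,n\log^2n$ samples, where $C$ depends only on $(\alpha,\beta,\gamma,\kappa)$. Its power is at least $1-\beta$ at every $f$ that satisfies Assumption~\ref{ass:pair} and
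\[
\Pow_A(f)\ge\Pow_A(f_0)+\gamma,\qquad\text{where }f_0(x,z)=f(x_0,z).
\]
\end{theorem}

The proof is in Appendix~\ref{app:C}. Since $f_0$ satisfies $H_0$, the last condition holds whenever $A$ is valid at level $\alpha$ and has power at least $\alpha+\gamma$. When $\alpha+\max(\beta,\gamma)<1$, Theorem~\ref{thm:sharp} shows that the order $n\log^2n$ cannot be reduced.

\section{Concluding Remarks}\label{sec:conclusion}
In the normal-means model, reacting to treated responses reduces the sample size of an independence test by at most a factor $(\frac12+o(1))\log^2n$, and an ART can achieve that factor. Any larger advantage over uniform sampling can be brought down to this factor by choosing unequal weights at random, with a suitable statistic.

These are worst-case, asymptotic statements. The error $\varepsilon_n$ decays slowly, so Algorithm~\ref{alg:main} is a benchmark and not a recommendation for small experiments. Nothing here conflicts with the gains at equal sample size reported by \citet{HQ}. Our extremal problem has $e^{O(n\log n)}$ arms, and we do not know the largest gain when the number of arms is polynomial in $n$. We also have not determined the sharp constant for arbitrary $Z$ or for non-Gaussian responses.

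\begin{thebibliography}{99}
\bibitem[Adusumilli(2023)]{Adu} Adusumilli, K. (2023). Optimal tests following sequential experiments. Working paper, University of Pennsylvania.
\bibitem[Arias-Castro(2012)]{AC} Arias-Castro, E. (2012). Detecting a vector based on linear measurements. \textit{Electronic Journal of Statistics} 6, 547--558.
\bibitem[Bojinov and Shephard(2019)]{BS} Bojinov, I. and N. Shephard (2019). Time series experiments and causal estimands: exact randomization tests and trading. \textit{Journal of the American Statistical Association} 114, 1665--1682.
\bibitem[Cand\`es et al.(2018)]{CRT} Cand\`es, E., Y. Fan, L. Janson and J. Lv (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \textit{Journal of the Royal Statistical Society B} 80, 551--577.
\bibitem[Canonne and Gur(2017)]{CG} Canonne, C. and T. Gur (2017). An adaptivity hierarchy theorem for property testing. arXiv:1702.05678.
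\bibitem[Castro(2014)]{Cas} Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \textit{Bernoulli} 20, 2217--2246.
\bibitem[F\"ollmer(1985)]{Fol} F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \textit{Stochastic Differential Systems}. Springer.
\bibitem[Goldreich(2017)]{Gol} Goldreich, O. (2017). \textit{Introduction to Property Testing}. Cambridge University Press.
\bibitem[Ham and Qiu(2022)]{HQ} Ham, D. W. and J. Qiu (2022). Hypothesis testing in adaptively sampled data: ART to maximize power beyond iid sampling. arXiv:2205.02430.
\bibitem[Haupt et al.(2011)]{HCN} Haupt, J., R. M. Castro and R. Nowak (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. \textit{IEEE Transactions on Information Theory} 57, 6222--6235.
\bibitem[Hayashi(2009)]{Hay} Hayashi, M. (2009). Discrimination of two channels by adaptive methods and its application to quantum system. \textit{IEEE Transactions on Information Theory} 55, 3807--3820.
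\bibitem[Imbens et al.(2026)]{Demo} Imbens, G., L. Masoero, A. Rakhlin, T. S. Richardson and S. Vijaykumar (2026). Demonstration experiments. arXiv:2603.06941.
\bibitem[Ingster(1997)]{Ing} Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \textit{Mathematical Methods of Statistics} 6, 47--69.
\bibitem[Jamieson et al.(2016)]{JHR} Jamieson, K., D. Haas and B. Recht (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
\bibitem[Kiefer(1958)]{Kie} Kiefer, J. (1958). On the nonrandomized optimality and randomized nonoptimality of symmetrical designs. \textit{Annals of Mathematical Statistics} 29, 675--699.
\bibitem[Levin(1987)]{Lev} Levin, L. A. (1987). One way functions and pseudorandom generators. \textit{Combinatorica} 7, 357--363.
\bibitem[Maiti et al.(2026)]{MXJ} Maiti, A., Y. Xu and K. Jamieson (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
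\bibitem[Malloy et al.(2012)]{MTN} Malloy, M. L., G. Tang and R. D. Nowak (2012). The sample complexity of search over multiple populations. arXiv:1209.1380.
\bibitem[Naghshvar and Javidi(2012)]{NaJa} Naghshvar, M. and T. Javidi (2012). Sequentiality and adaptivity gains in active hypothesis testing. arXiv:1211.2291.
\bibitem[Nair and Janson(2023)]{NJ} Nair, Y. and L. Janson (2023). Randomization tests for adaptively collected data. arXiv:2301.05365.
\bibitem[Sandoval et al.(2026)]{SWJ} Sandoval, R. J., I. Waudby-Smith and M. I. Jordan (2026). Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925.
\bibitem[Simon and Simon(2011)]{SS} Simon, R. and N. R. Simon (2011). Using randomization tests to preserve type I error with response adaptive and covariate adaptive randomization. \textit{Statistics and Probability Letters} 81, 767--772.
\end{thebibliography}

\appendix

\section{Proof of Results Presented in Section \ref{sec:method}}\label{app:A}
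Throughout this appendix $n$ is large, and all $O(\cdot)$ and $o(\cdot)$ terms depend only on $\alpha$ and $c$. Since $\delta^5=L^{-1/4}$, the definitions give, uniformly in $1\le j\le J$,
\begin{equation}\label{eq:sizes}
u_j\ge\delta^{-5},\qquad\frac{u_j}{\sqrt{t_j}}=O(\delta^5),\qquad\frac{t_j}{u_j^2}=O(n/\delta),\qquad\frac{t_j}{t_0}=O(\delta^9),\qquad\frac nJ\le\delta^5 .
\end{equation}
Given the pilot, let $\theta(x,z)=\mu(x,z)-\hat g(z)$ and $\theta^\circ=\theta\,\one\{|\theta|\le\delta\}$. Define
\[
b=n\,\nu(|\theta|>\delta),\qquad\ell=n\,\E_\nu[m\theta^\circ],\qquad K=\frac n2\,\E_\nu[(\theta^\circ)^2],\qquad c_\alpha=2\log\frac1{1-\alpha}.
\]
The first lemma bounds the power of $A$. The next two control $T$ under resampling and under the actual experiment.

\begin{lemma}\label{lem:adaptive}
For every pilot, $n\,\E_\nu m^2\le c_\alpha$. If moreover $b\le\delta$ and $|\ell|\le\delta$, then $r_A(\mu)\ge e^{-K}-o(1)$.
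\end{lemma}
\begin{proof}
The mean function $\hat g$ satisfies $H_0$, so $P_0(\text{accept})\ge1-\alpha$ and $\mathrm{KL}(Q\|P_0)\le c_\alpha/2$. A law with mean $m$ has divergence at least $m^2/2$ from $\mathcal N(0,1)$. The chain rule therefore gives $\sum_t\E_Qm_t^2\le c_\alpha$, which is the first claim.

Let $\Lambda=\sum_t\{\theta^\circ(a_t)\xi_t-\theta^\circ(a_t)^2/2\}$. The arm $a_t$ is a function of the seed and $\xi_1,\dots,\xi_{t-1}$, so $\E_{P_0}e^\Lambda=1$ and $\E_Q\Lambda=\ell-K$. Let $G$ be the event that $|\theta(a_t)|\le\delta$ for all $t$, and let $\omega=Q(G^c)\le b\le\delta$. On $G$, the likelihood ratio of the run under $\mu$ to the run under $\hat g$ equals $e^\Lambda$. By Jensen's inequality,
\[
r_A(\mu)\ge\E_Q[\one_Ge^\Lambda]\ge(1-\omega)\exp\Big(\frac{\ell-K-\E_Q[\one_{G^c}\Lambda]}{1-\omega}\Big).
\]
Since $\E_Qe^\Lambda\le1/(1-\alpha)$, Jensen's inequality on $G^c$ gives
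\[
\E_Q[\one_{G^c}\Lambda]\le\omega\log\frac1{(1-\alpha)\omega}=o(1),
\]
where the bound is read as zero if $\omega=0$. Thus $r_A(\mu)\ge(1-o(1))e^{-K/(1-\delta)}\ge e^{-K}-o(1)$, uniformly in $K\ge0$.
\end{proof}

We can write $\hat\ell=\sum_iR_iw(C_i)$, where
\[
w(j)=\frac{nm_j}{Jt_j},\qquad w(0_z)=-\frac n{Jt_0}\sum_{j:z_j=z}m_j .
\]
Let $W=\sum_jt_jw(j)^2+\sum_zt_0w(0_z)^2$. By Cauchy--Schwarz and Lemma~\ref{lem:adaptive}, for every pilot,
\begin{equation}\label{eq:W}
\E W\le\frac{n^2}{J^2}\Big(L^{-3/2}+\frac J{t_0}\Big)\,J\,\E_\nu m^2\le\frac{2c_\alpha}L .
\end{equation}

\begin{lemma}\label{lem:resample}
For every $\mu$, the resampling probability $\tilde p=\Pp(\tilde T=1\mid\text{data})$ satisfies $\E\tilde p=o(1)$.
\end{lemma}
\begin{proof}
Resampling leaves the $R_i$ and $v$ unchanged. The resampled value of $t_j\hat\theta_j$ is the sum, over $i$ with $Z_i=z_j$, of the independent terms
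\[
R_i\big(\one\{\tilde C_i=j\}-(t_j/t_0)\one\{\tilde C_i=0_{z_j}\}\big).
\]
These terms are centered and bounded by $1/\delta$, and their total variance is at most $vt_j(1+t_j/t_0)$. By Bernstein's inequality, \eqref{eq:sizes} and $v\ge1$, cell $j$ crosses its threshold with probability at most
\[
2\exp\Big(-\frac{(1+\delta)^2u_j^2}{2(1+O(\delta^4))}\Big)\le2e^{-u_j^2/2}=\frac2je^{-\sqrt L}.
\]
The resampled $\hat\ell$ is centered with variance at most $vW$, so it crosses its threshold with probability at most $4W/\delta^2$. By \eqref{eq:W},
\[
\E\tilde p\le2(1+\log J)e^{-\sqrt L}+\frac{8c_\alpha}{L\delta^2}=o(1).\qedhere
\]
\end{proof}

Call the pilot \textit{good} if $\max_z|\theta(x_0,z)|\le\delta^5/\sqrt n$. Each $\theta(x_0,z)$ has law $\mathcal N(0,1/t_0)$, so this fails with probability at most $2|\Z|e^{-\sqrt L/2}=o(1)$.

\begin{lemma}\label{lem:alarm}
Conditionally on a good pilot,
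\[
\Pp(T=0)\le\min\{e^{-b/\delta^5},e^{-2cK}\}+o(1).
\]
If also $K\le1/\delta$ and $|\ell|>\delta$, then $\Pp(T=0)=o(1)$.
\end{lemma}
\begin{proof}
Let $\psi(y)$ be the mean of a $\mathcal N(y,1)$ variable clipped to $[-1/\delta,1/\delta]$. The function $\psi$ is odd, increasing and $1$-Lipschitz. Its derivative is the probability of no clipping, so $|\psi(y)-y|\le\delta^4|y|$ for $|y|\le\delta$. The clipped variable has second moment at most $\min(1+y^2,\delta^{-2})$. Write $\theta_j$ and $\theta_j^\circ$ for the values at the arm of cell $j$. Given the cells, $\hat\theta_j$ is a sum of \textit{iid} terms with
\begin{equation}\label{eq:moments}
|\E\hat\theta_j-\psi(\theta_j)|\le\delta^5/\sqrt n,\qquad
\operatorname{Var}\hat\theta_j\le2\min(1+\theta_j^2,\delta^{-2})/t_j .
\end{equation}
Call cell $j$ \textit{large} if $|\theta_j|>\delta$, and \textit{visible} if $cn(\theta_j^\circ)^2\ge j-1+\delta$. In Steps 1 and 2 we condition on the cells.

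\textit{Step 1: some cell $j$ is large.} Since $N_z\ge t_0$, Chebyshev's inequality shows that, with probability $1-o(1)$, every value $z$ occurs at most $2N_z$ times. Then $v\le2\delta^{-2}$, and the threshold for $\hat\theta_j$ is $O(\delta^4)$. By \eqref{eq:moments}, $|\E\hat\theta_j|\ge\delta/2$ and the standard deviation of $\hat\theta_j$ is $o(\delta)$. Hence $T=1$ with probability $1-o(1)$.

\textit{Step 2: no cell is large.} Now each $N_z^{-1}\sum_{i:Z_i=z}R_i^2$ has mean at most $1+\delta^2$ and variance at most $\delta^{-4}/t_0$. Thus $\sqrt v\le1+\delta$ with probability $1-o(1)$. Suppose that some cell $j$ is visible. Then $\sqrt{t_j}|\theta_j|\ge(1+5\delta)u_j$, and \eqref{eq:sizes} and \eqref{eq:moments} give
\[
|\E\sqrt{t_j}\hat\theta_j|\ge(1+4\delta)u_j,\qquad\operatorname{Var}(\sqrt{t_j}\hat\theta_j)\le4 .
\]
On this scale the threshold is at most $(1+3\delta)u_j$. Since $\delta u_j\ge\delta^{-4}$, we again have $T=1$ with probability $1-o(1)$.

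\textit{Step 3: drawing the cells.} The probability that no cell is large is $(1-b/n)^J\le e^{-b/\delta^5}$. For $0\le y\le J$, at least $y-\delta$ of the indices $j\le J$ satisfy $j-1+\delta\le y$. Apply this with $y=cn(\theta^\circ)^2$. By independence of the cells,
\[
\Pp(\text{no visible cell})\le\exp\Big(-\sum_{j\le J}\nu\big(cn(\theta^\circ)^2\ge j-1+\delta\big)\Big)\le e^{-2cK+\delta}.
\]
Together with Steps 1 and 2, this proves the first claim.

\textit{Step 4: the linear statistic.} Suppose that $K\le1/\delta$ and $|\ell|>\delta$. The variable $\ell'=(n/J)\sum_jm_j\theta_j^\circ$ has mean $\ell$ and variance at most $c_\alpha\delta^2n/J=o(\delta^2)$. Given cells none of which is large, $\hat\ell$ has variance at most $2W$, and its mean differs from $\ell'$ by at most
\[
\frac nJ\sum_j|m_j|\big(\delta^4|\theta_j^\circ|+\delta^5/\sqrt n\big).
\]
By Cauchy--Schwarz, this bound has expectation at most $\sqrt{c_\alpha}(\delta^4\sqrt{2K}+\delta^5)=o(\delta)$. Also $\E W=o(\delta^2)$ by \eqref{eq:W}. So, outside an event of probability $o(1)$, either some cell is large or
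\[
|\hat\ell|\ge3\delta/4>\delta\sqrt v/2 .
\]
Step 1 handles the first case, and $T=1$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of samples is $2|\Z|t_0+\sum_{j=1}^Jt_j$. We have
\[
\sum_{j\le J}\frac{u_j^2}{j-1+\delta}=L^2+O(L^{3/2}),\qquad JL^{3/2}+|\Z|t_0=o(nL^2),
\]
which proves (i). Given the pilot and the cells, the triples $(C_i,Z_i,Y_i)$ are \textit{iid}. Under $H_0$, $Y_i$ is independent of $C_i$ given $Z_i$, which proves (ii).

For (iii), equation \eqref{eq:binary} and Lemma~\ref{lem:resample} give $r_S(\mu)\le\Pp(T=0)+o(1)$. Condition on a good pilot. If $b>\delta$, $K>1/\delta$ or $|\ell|>\delta$, then Lemma~\ref{lem:alarm} gives $\Pp(T=0)=o(1)$. Otherwise Lemmas~\ref{lem:alarm} and~\ref{lem:adaptive}, with the uniform continuity of $y\mapsto y^{2c}$ on $[0,1]$, give
\[
\Pp(T=0)\le(e^{-K})^{2c}+o(1)\le r_A(\mu)^{2c}+o(1).
\]
The right side does not depend on the pilot, so averaging over the pilot finishes the proof.
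\end{proof}

\section{Proof of Results Presented in Section \ref{sec:sharp}}\label{app:B}
Here $n$ is large and all error terms depend only on $\alpha$, $\lambda$ and $c$. For every $s\in[\eta,1-\eta]$ and $i\le I$,
\begin{equation}\label{eq:q}
\log(1/q)\ge L^{4/5},\qquad qn_i\ge e^{L^{4/5}}/L^2 .
\end{equation}
In particular, $|\mu|\le1$ under $\pi$.

\begin{lemma}\label{lem:wald}
We have $p_{I+1}=O(n^{-2})$ and $\max_{i\le I}\eta p_i/n_i\le(2\lambda+o(1))/n$.
\end{lemma}
\begin{proof}
For standard normal scores, $\E e^{\Lambda_i/2}=e^{-\eta i/8}$. Markov's inequality gives $p_{i+1}\le e^{(\lambda+\eta)/2-\eta i/8}$. This proves the first claim and shows that $\E\tau<\infty$.

A step of $-\Lambda$ has the law of $D\sim\mathcal N(\eta/2,\eta)$. The mean residual life $\E[D-y\mid D\ge y]$ of a normal variable decreases in $y$. The expected overshoot at time $\tau$ is therefore at most $\E[D\mid D\ge0]=O(\sqrt\eta)$. By Wald's identity, $(\eta/2)\E\tau\le\lambda+O(\sqrt\eta)$. Finally, $\eta p_i/n_i\le\eta\,\E\tau/((1-\eta)n)$.
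\end{proof}

\begin{lemma}\label{lem:survive}
There are sets $\Theta_n$ with $\pi(\Theta_n)\to1$ such that, uniformly over $\mu\in\Theta_n$, the procedure $A_n$ reaches an alive leaf with probability at least $1-e^{-\lambda}-o(1)$.
\end{lemma}
\begin{proof}
Draw $\mu$ from $\pi$ and run $A_n$. Let $h_i$ be the node visited at depth $i$, and write $B_i$, $\sigma_{i,k}$ and $\xi_{i,k}$ for its marked set, its signs and the noise in its responses. Put
\[
G_i=|B_i|^{-1/2}\sum_{k\in B_i}\sigma_{i,k}\xi_{i,k},
\]
with $G_i=\xi_{i,1}$ if $B_i$ is empty. Given all the variables in Definition~\ref{def:prior}, $h_i$ depends only on earlier noise. Hence $G_1,\dots,G_I$ are \textit{iid} standard normal and independent of $\mu$. Let
\[
\mathcal G=\Big\{\sum_{k\le i}(\sqrt\eta\,G_k+\eta/2)>-\lambda\text{ for all }i\le I\Big\}.
\]
The exponential of minus this sum is a nonnegative martingale with mean one. By the maximal inequality, $\Pp(\mathcal G\mid\mu)\ge1-e^{-\lambda}$.

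Now consider the joint law of the prior and the run. The node $h_i$ is determined by $s$, the variables at smaller depths and the earlier noise. Given these, its marks are \textit{iid} Bernoulli$(q)$ and independent of its noise. Let $\rho=e^{-L^{3/4}}$. By \eqref{eq:q}, Chebyshev's inequality and Gaussian tail bounds, with probability $1-o(1)$ the following hold for all $i\le I$:
\begin{equation}\label{eq:regular}
\Big|\frac{|B_i|}{qn_i}-1\Big|\le\rho,\qquad
\Big|\frac1{|B_i|}\sum_{k\in B_i}\xi_{i,k}^2-1\Big|\le\rho,\qquad
\max_k|\xi_{i,k}|\le L,\qquad|G_i|\le L^{1/4}.
\end{equation}

Suppose that \eqref{eq:regular} holds and that $h_i$ is alive. For $k\in B_i$ the rounded response is $\gamma_k=a\sigma_{i,k}+\xi_{i,k}+O(1/n)$, where $a=\sqrt{\eta/(qn_i)}\le\rho$. Therefore
\[
\sum_{k\in B_i}\sigma_{i,k}\gamma_k=|B_i|^{1/2}\big(\sqrt\eta+G_i+O(\rho)\big),\qquad
\Big(\sum_{k\in B_i}\gamma_k^2\Big)^{1/2}=|B_i|^{1/2}(1+O(\rho)).
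\]
On the edge taken we thus have $V=\sqrt\eta+G_i+O(\rho L)$. The Berry--Esseen theorem for a sum of random signs with fixed coefficients $\gamma_k$ gives
\[
\sup|F-\Phi|=O\bigg(\frac{\max_{k\in B_i}|\gamma_k|}{(\sum_{k\in B_i}\gamma_k^2)^{1/2}}\bigg)=O(\rho).
\]
So the score $S_i$ of this edge satisfies $|\Phi(S_i)-\Phi(V)|=O(\rho)$. We have $|V|\le2L^{1/4}$, and $\Phi'\ge e^{-5\sqrt L}$ on $[-3L^{1/4},3L^{1/4}]$. It follows that $|S_i-V|=O(\rho e^{5\sqrt L})$, and hence
\[
\sqrt\eta\,S_i-\eta/2=\sqrt\eta\,G_i+\eta/2+O(\sqrt\rho).
\]
Since $I\sqrt\rho=o(\eta)$, induction on $i$ shows that $\mathcal G$ and \eqref{eq:regular} together force every visited node, including the leaf, to be alive.

Thus $\iota_n=\Pp(\mathcal G\text{ holds and the leaf is not alive})\to0$. By Markov's inequality, the conditional probability of this event given $\mu$ is at most $\sqrt{\iota_n}$ on a set $\Theta_n$ with $\pi(\Theta_n)\ge1-\sqrt{\iota_n}$.
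\end{proof}

For the next two lemmas, fix a deterministic design that pulls arm $x$ exactly $t_x$ times, with $\sum_xt_x\le cnL^2$. Both lemmas hold uniformly over such designs. Sums and products below run over the sampled arms of non-leaf nodes, and $i(x)$ denotes depth. Put
\[
w_x=\sqrt{\frac{t_x\eta}{q\,n_{i(x)}}},\qquad\text{so that}\qquad\sum_xq\,w_x^2\le cL^4 .
\]
Call $x$ \textit{heavy} if $w_x^2>2(1-\eta)\log(1/q)$. This property depends on $s$. Let $\mathcal E$ be the event that $\mu$ vanishes on all heavy arms and all sampled leaves. Write $\E_0$ for expectation under $\mu\equiv0$.

\begin{lemma}\label{lem:hidden}
For every $s$ and every $[0,1]$-valued function $\phi$ of the responses,
\[
\E_\pi[\E_\mu\phi\mid s]\ge\pi(\mathcal E\mid s)\,\E_0\phi-o(1).
\]
\end{lemma}
\begin{proof}
Condition on $s$ throughout. Let $y_x$ be the sum of the responses on arm $x$ divided by $\sqrt{t_x}$, and let $\zeta_x\in\{0,\pm1\}$ be the sign of $\mu(x)$. Put $d=\eta\sqrt{\log(1/q)/8}$, so that $d^2\ge L^{2/5}/8$. Define
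\[
g_x(y)=e^{w_xy-w_x^2/2}\,\one\{w_x<1\text{ or }y\le w_x+d\},\qquad
\Psi=\E_\pi\Big[\one_{\mathcal E}\prod_{x:\zeta_x\ne0}g_x(\zeta_xy_x)\Big].
\]
On $\mathcal E$ the product is at most the likelihood ratio of $\mu$ to $0$. Hence $\E_\pi\E_\mu\phi\ge\E_0[\phi\Psi]$, and it suffices to show that $\E_0(\Psi-\pi(\mathcal E))^2=o(1)$.

Under $\E_0$ the $y_x$ are independent standard normal variables. We have $\E_0g_x=1$ if $w_x<1$, and $1-e^{-d^2/2}\le\E_0g_x\le1$ otherwise. Since $\pi(\zeta_x\ne0)\le q$,
\[
\E_0\Psi\ge\pi(\mathcal E)-\sum_{x:w_x\ge1}q\,e^{-d^2/2}\ge\pi(\mathcal E)-cL^4e^{-d^2/2}=\pi(\mathcal E)-o(1).
\]

For the second moment, let $x$ be an arm that is not heavy. If $w_x<1$, then $\E_0g_x^2=e^{w_x^2}\le1+2w_x^2$. If $w_x\ge1$, then
\[
\E_0g_x^2\le\sup g_x=e^{w_x^2/2+w_xd}\le q^{-1+\eta/2}.
\]
In both cases $\E_0g_x^2\le1+2w_x^2q^{-1+\eta/2}$. Take two independent draws from the prior given $s$, with events $\mathcal E$ and $\mathcal E'$, and let
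\[
\Xi=\prod_{x\text{ marked in both draws}}\big(1+2w_x^2q^{-1+\eta/2}\big)\ge1 .
\]
Expand $\Psi^2$ over the two draws and take $\E_0$ arm by arm. An arm on which just one draw is nonzero contributes a factor at most $1$. An arm on which both are nonzero contributes at most $\E_0g_x^2$, by Cauchy--Schwarz, and on $\mathcal E$ such an arm is not heavy. Therefore
\[
\E_0\Psi^2\le\E[\one_{\mathcal E}\one_{\mathcal E'}\Xi]\le\pi(\mathcal E)^2+\E\Xi-1 .
\]
The marks are independent, so
\[
\E\Xi=\prod_x\big(1+2w_x^2q^{1+\eta/2}\big)\le\exp\big(2cL^4e^{-L^{3/5}/2}\big)=1+o(1).
\]
The two moment bounds give the claim.
\end{proof}

\begin{lemma}\label{lem:miss}
$\pi(\mathcal E)\ge e^{-2c\lambda}-o(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wald}, some sampled leaf is alive with probability at most $cnL^2p_{I+1}=o(1)$. It remains to bound the probability of the event $\mathcal E_1$ that no heavy arm of an alive node is marked.

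Fix $s$ and generate the prior one depth at a time, so that the status of a node is known before its marks are drawn. Let $\pi'$ be the same process, except that heavy arms of alive nodes are never marked. Let $M$ be the number of heavy arms of alive nodes. The restriction of $\pi(\cdot\mid s)$ to $\mathcal E_1$ has density $(1-q)^M$ with respect to $\pi'$.

Under $\pi'$, each score is still standard normal given the marks at its node and everything at smaller depths. A node of depth $i$ is therefore still alive with probability $p_i$. By Jensen's inequality and $q=o(1)$,
\[
\pi(\mathcal E_1\mid s)=\E_{\pi'}(1-q)^M\ge\exp\Big(-(1+o(1))\sum_xp_{i(x)}\,q\,\one\{x\text{ heavy}\}\Big).
\]

We now average the exponent over $s$. Arm $x$ is heavy exactly when
\[
se^{-sL}<\frac{t_x\eta}{2(1-\eta)L\,n_{i(x)}}.
\]
If no $s\in[\eta,1-\eta]$ satisfies this, then $x$ contributes nothing. Otherwise let $s_0$ be the infimum of such $s$. By continuity $s_0$ satisfies the weak form of the inequality, and $s_0L\ge L^{4/5}$. Hence
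\[
\E\big[q\,\one\{x\text{ heavy}\}\big]
\le\frac2{1-2\eta}\int_{s_0}^\infty se^{-sL}\,ds
=\frac{2s_0e^{-s_0L}}{(1-2\eta)L}\Big(1+\frac1{s_0L}\Big)
\le(1+o(1))\frac{t_x\eta}{n_{i(x)}L^2}.
\]
Multiply by $p_{i(x)}$ and sum over $x$. By Lemma~\ref{lem:wald}, the result is at most
\[
(2\lambda+o(1))\frac{\sum_xt_x}{nL^2}\le2c\lambda+o(1).
\]
Jensen's inequality over $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\Theta_n$ from Lemma~\ref{lem:survive}. With the responses held fixed, rerunning $A_n$ reproduces its path and redraws only the coins of the last $m\ge\eta n/2$ units. Condition on $\mu$ and on the responses along the path. If the leaf is not alive, the last $m$ responses are independent of the coins, and the ART rejects with probability $\alpha$. If it is alive, then $T/m\to\frac12$ in probability, while $\tilde T$ has conditional mean zero and variance $O_{\Pp}(m)$. The ART then rejects with probability $1-o(1)$. Thus
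\[
r_{A_n}(\mu)\le\Pp_\mu(\text{the leaf is not alive})+o(1),
\]
and Lemma~\ref{lem:survive} gives (i).

For (ii), note that $\mu(x_0)=0$ under $\pi$. The seed and pilot of $S$ therefore have the same law under every such $\mu$ as under $\mu\equiv0$. Given the seed and pilot, the design is deterministic. Apply Lemmas~\ref{lem:hidden} and~\ref{lem:miss} with $\phi$ the indicator of acceptance, and then average over the seed and pilot. This gives
\[
\E_\pi[1-\Pow_S(\mu)]\ge(1-\alpha)e^{-2c\lambda}-o(1).
\]
Since $\pi(\Theta_n)\to1$, part (ii) follows.
\end{proof}

\section{Proof of Results Presented in Section \ref{sec:conjoint}}\label{app:C}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Step 1 of Algorithm~\ref{alg:pair} is a pilot, and all later arms are chosen at once, so the procedure is static. It uses $kn+2\sum_jt_j=O(n\log^2n)$ samples. Under $H_0$, the coins are independent of the responses given the pilot and the chosen arms, so the test is exact. For any responses, Hoeffding's inequality gives $\tilde p\le\sum_j2e^{-l_j}\le\alpha$. Hence the test rejects whenever $T=1$, and it suffices to show that $\Pp(T=0)\le\beta$.

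Let $P_0$ and $P_1$ be the laws of a run of $A$ under $f_0$ and $f$. A placebo run, recorded with its requested arms, has law $P_0$. Put $\rho=\gamma^2/32$, and let $\mathcal O$ be the event that $\sum_{t\le n}H^2(a_t)>\rho$. Define a third law $P'$ by drawing response $t$ from $f$ if $\sum_{i\le t}H^2(a_i)\le\rho$, and from $f_0$ otherwise. Then $P'$ and $P_1$ agree on subsets of $\mathcal O^c$.

Let $h_t=H^2(a_t)\one\{\sum_{i\le t}H^2(a_i)\le\rho\}$. Normalizing the geometric mean of the two response laws at each step shows that $\sqrt{dP_0\,dP'}$ equals $\prod_t(1-h_t)$ times a probability measure. This product is at least $1-\rho$ on every path. So the total variation distance between $P_0$ and $P'$ is at most $\sqrt{2\rho}=\gamma/4$. Consequently,
\[
\Pow_A(f)\le P_1(\text{reject or }\mathcal O)=P'(\text{reject or }\mathcal O)\le\Pow_A(f_0)+P_0(\mathcal O)+\gamma/4 ,
\]
and $P_0(\mathcal O)\ge\gamma/2$. Except with probability $(1-\gamma/2)^k\le\beta/3$, at least one placebo run lies in $\mathcal O$. In that case Assumption~\ref{ass:pair} shows that the uniform law $\nu$ on the $kn$ requests has $\E_\nu\Delta^2\ge\rho/(\kappa kn)$.

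Given such a pilot, call $j$ visible if $J\Delta(x_j,z_j)^2\ge j$. Since $\Delta^2\le1$,
\[
\Pp(\text{no visible }j)\le\exp\big(-\E_\nu\lfloor J\Delta^2\rfloor\big)\le\exp\Big(1-\frac{J\rho}{\kappa kn}\Big)\le\frac\beta3 .
\]
If $j$ is visible, then $|\E D_j|\ge t_j\sqrt{j/J}\ge2\sqrt{2t_jl_j}$. By Hoeffding's inequality, $|D_j|<\sqrt{2t_jl_j}$ with probability at most $e^{-l_j}\le\beta/3$. Adding the three error probabilities gives $\Pp(T=0)\le\beta$.
\end{proof}

\end{document}
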